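# Risk Bounds at Every Stationary Point for Learned Last-Layer Correlations in Infinitely Wide Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinitely wide convolutional neural network (CNN), spatially correlated weights turn the choice of pooling into a covariance matrix that can be tuned by gradients. The marginal likelihood is non-convex in this matrix. We show that, for the last layer, every stationary point satisfies an oracle inequality for test error against all covariances in the convex cone being searched. This holds at any depth and for any data distribution with bounded labels and features, with the noise variance fixed by the label range and predictions clipped. For images with i.i.d. cells and targets built from a few non-degenerate shared filters in the kernel's function space, we obtain faster rates. On signed-pooling targets over $P$ positions, with polynomial eigenvalue decay and sample size above a polynomial in $P$, every stationary point is minimax optimal up to a logarithm. Every fixed kernel needs $P$ times more data, up to logarithms.

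## 1 Introduction

Neal (1996) identified the wide limit of a Bayesian neural network as a Gaussian process (GP), and MacKay (1998) asked how much is given up in that limit. For CNNs, one casualty is weight sharing. With independent weights and no pooling, the limiting kernel equals that of a network with a separate filter at each position (Garriga-Alonso et al., 2019; Novak et al., 2019).

Garriga-Alonso and van der Wilk (2021) traced this to the prior. Spatially correlated weights give a family of kernels running from independence to mean-pooling, and their experiments found gains from intermediate correlation in the last layer. They chose the correlation by a sweep, and proposed gradient-based tuning as future work. Their proposal leaves two questions:

**1)** Can gradient-based tuning be trusted, given that it may stop at any stationary point?

**2)** Does learning the correlations achieve something that no fixed choice can?

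For the last layer, tuned by marginal likelihood, we answer "yes" to both. Throughout, the hidden layers and noise variance are fixed, labels and features are bounded, and predictions are clipped.

Theorem 1 compares every stationary point with every covariance in the cone being searched, and needs no further assumption on the data. To our knowledge it is the first distribution-free test-error bound of this kind for a GP marginal likelihood. Gradient descent reaches a point to which it applies in polynomially many steps.

Theorems 2 and 3 concern images with i.i.d. cells and targets with non-degenerate shared filters. Every stationary point then pays the nonparametric cost of a filter once, plus a parametric cost for the covariance. In the worst case, a fixed kernel pays the nonparametric cost at every position.

## 2 Learning Correlations in the Last Layer

Fix the hidden layers of an infinitely wide CNN, with any depth and any weight covariances. Suppose the last hidden layer has $P$ positions. The limiting second moment of its activations is positive semi-definite (PSD), so it can be written
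$$V_{pp'}(x,x')=\langle\psi_p(x),\psi_{p'}(x')\rangle$$
for features in a separable Hilbert space $\mathcal H$. We assume $\|\psi_p(x)\|\le1$. Last-layer weights with spatial covariance $\Sigma$ give the kernel (Garriga-Alonso and van der Wilk, 2021)
$$K_\Sigma(x,x')=\sum_{p,p'}\Sigma_{pp'}V_{pp'}(x,x').$$
Write $\|\cdot\|_\Sigma$ for the norm of its reproducing kernel Hilbert space $\mathcal H_\Sigma$.

We observe $N\ge3$ i.i.d. pairs $(X_i,y_i)$ with $|y_i|\le1$, and set $f^*(x)=\mathbb E[y\mid X=x]$. The GP model has an $\mathcal N(0,1)$ output bias and noise variance $1$. It need not describe the data correctly. Using $K_\Sigma$ also for the Gram matrix, put
$$A=I+\mathbf 1\mathbf 1^\top+K_\Sigma,\qquad \alpha=A^{-1}y,\qquad L(\Sigma)=y^\top A^{-1}y+\log\det A .$$
Up to a constant, $L$ is twice the negative log marginal likelihood. Its gradient is
$$\langle\nabla L(\Sigma),\Sigma'\rangle=\operatorname{tr}(A^{-1}K_{\Sigma'})-\alpha^\top K_{\Sigma'}\alpha.\tag{1}$$
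The posterior mean and its excess test risk are
$$f_\Sigma(x)=\sum_i\alpha_i\big(1+K_\Sigma(x,X_i)\big),\qquad R(\Sigma)=\mathbb E_X\big([f_\Sigma(X)]-f^*(X)\big)^2,$$
where $[\cdot]$ clips to $[-1,1]$.

We search over a closed convex cone $\mathcal C$ of PSD matrices whose span has dimension $m\ge1$. Three choices are natural.

**Mixtures of architectures.** Non-negative combinations of $m$ given covariances, such as independence ($I$) and mean-pooling ($\mathbf 1\mathbf 1^\top/P^2$).

**Distance-dependent correlations.** All PSD matrices whose entries depend only on $\|p-p'\|$. On a rectangular grid this has $m\le P$, and it contains the Matérn covariances of every lengthscale.

**Unrestricted correlations.** All PSD matrices, with $m=P(P+1)/2$.

### 2.1 Stationary points

**Definition 1.** A matrix $\hat\Sigma\in\mathcal C$ is *near-stationary* if
$$\langle\nabla L(\hat\Sigma),\Sigma\rangle\ge-\operatorname{tr}\Sigma\ \text{ for all }\Sigma\in\mathcal C,\qquad\langle\nabla L(\hat\Sigma),\hat\Sigma\rangle\le1.\tag{2}$$

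Every first-order stationary point on $\mathcal C$ satisfies (2) with zero on both right-hand sides. This includes all local minima and saddles. Below, $\sup_{\hat\Sigma}$ ranges over all near-stationary points.

Let $v(\Sigma)=\mathbb EK_\Sigma(X,X)-\mathbb EK_\Sigma(X,X')$, with $X'$ an independent copy of $X$.

**Theorem 1 (Oracle inequality at every stationary point).** There is a universal constant $C$ such that, in the setting above, for all $\Sigma\in\mathcal C$, $g\in\mathcal H_\Sigma$ and $g_0\in\mathbb R$,
$$\mathbb E\sup_{\hat\Sigma}R(\hat\Sigma)\le C\log N\left(\|g_0+g-f^*\|_{L^2}^2+\|g\|_\Sigma\sqrt{\frac{v(\Sigma)}N+\frac{P\operatorname{tr}\Sigma}{N^2}}+\frac{g_0^2+m\log N}{N}\right).$$

The size of $\hat\Sigma$ is unconstrained, and the features at different positions may be arbitrarily dependent.

Appendix B gives the proof, whose idea is as follows. The vector $\alpha$ is the training residual. By (1), the first condition in (2) limits its correlation with any function that is simple under any covariance in $\mathcal C$, which rules out underfitting. The second condition says that the correlation between the residual and the fit is nearly as large as the fit's degrees of freedom, or larger. This cancels the optimism caused by fitting noise.

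For unrestricted correlations the bound has a familiar form. Write $f_W(x)=\sum_p\langle W_p,\psi_p(x)\rangle$, and view $W\in\mathcal H^P$ as the operator $u\mapsto(\langle W_p,u\rangle)_p$. Taking $\Sigma=(WW^*)^{1/2}$ gives $\|f_W\|_\Sigma^2\le\operatorname{tr}\Sigma=\|W\|_*$, the nuclear norm. The middle term of Theorem 1 is then at most
$$\|W\|_*\sqrt{\omega_0/N+P/N^2},\qquad\omega_0=\|\mathbb EV(X,X)-\mathbb EV(X,X')\|_{\rm op}.$$
Sharing $r$ filters across positions means that $W$ has rank at most $r$. The marginal likelihood exploits this without being given a rank or a radius.

### 2.2 Computational complexity

**Proposition 1.** Run projected gradient descent for $L$ on $\mathcal C$, from any $\Sigma_0\in\mathcal C$, with step size $1/(2N^3P^2)$. On every data set it reaches a near-stationary point in a number of steps polynomial in $N$, $P$ and $\operatorname{tr}\Sigma_0$.

Appendix C proves this and gives a checkable stopping rule. The tensor $V$ is computed only once. For unrestricted correlations, each projection is one eigendecomposition.

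## 3 Weight Sharing in Deep Networks

We now take $\mathcal C$ to be all PSD matrices, and ask exactly how much is gained.

**Assumption 1 (Images).** The image is a $D$-dimensional array of i.i.d. cells. The positions form a box in $\mathbb Z^D$, and $\psi_p(X)=\varphi(X_{p+Q})$, where $Q=\{0,\dots,k-1\}^D$ and $\|\varphi\|\le1$.

An unpadded CNN of any depth has features of this form, with a cell being a block of pixels whose side is the total stride. Pixels within a cell may be dependent. Receptive fields overlap when $k>1$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\varphi(X_Q)$, and let $\tau_J=\sum_{j>J}\lambda_j$.

With overlap, a filter that ignores part of its field could belong to several positions. The following quantity detects this. Let $\Gamma=\{(0,\dots,0),(k-1,\dots,k-1)\}$ be two opposite corners of $Q$, which coincide if $k=1$. Take independent copies $Z,Z'$ of $X_Q$, and let $Z^F$ be $Z$ with the cells in $F$ taken from $Z'$. Define
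$$U=\sum_{F\subseteq\Gamma}(-1)^{|F|}\varphi(Z^F),\qquad\|U\|\le4.$$

**Assumption 2 (Shared filters).** We have $f^*=f_W$ and $|f^*|\le\frac12$. All $W_p$ lie in a subspace $\mathcal G\subset\mathcal H$ of dimension $r$. For some $\gamma>0$, every $w\in\mathcal G$ satisfies $\mathbb E\langle w,U\rangle^2\ge\gamma\|w\|^2$.

The constant $\gamma$ does not involve $P$ or the pooling coefficients. For $k=1$, such a $\gamma$ exists whenever no non-zero filter in $\mathcal G$ has an almost surely constant response.

### 3.1 Fast rates

**Theorem 2 (Filters are paid for once).** Under Assumptions 1 and 2, let $\rho^2=\sum_p\|W_p\|^2$. For every integer $J\ge1$,
$$\mathbb E\sup_{\hat\Sigma}R(\hat\Sigma)\le\frac{C\log N}{N}\Big(J+\rho\sqrt{N\tau_J}+(P^2+\rho^2)\log N\Big),$$
where $C$ depends only on $k,D,r,\gamma$.

The first two terms involve only the spectrum of a single receptive field. The number of positions enters through the parametric term. The estimator is told none of $r,\gamma,\rho,J$. The proof is in Appendix D.

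### 3.2 Comparison with fixed kernels

Consider one unknown filter followed by one of $2^P$ signed poolings:
$$\mathcal F=\Big\{x\mapsto\frac1P\sum_ps_p\langle w,\varphi(x_{p+Q})\rangle:\ s\in\{\pm1\}^P,\ \|w\|\le\tfrac12,\ \mathbb E\langle w,U\rangle^2\ge\gamma\|w\|^2\Big\}.$$
Labels are $\pm1$, with conditional mean $f^*\in\mathcal F$. Call a predictor *linear* if it is affine in the labels, with coefficients depending arbitrarily on the inputs. This covers the posterior mean of every GP whose kernel and noise level are chosen without the labels.

**Theorem 3 (Learning the correlations is worth a factor $P$).** Suppose Assumption 1 holds, $\lambda_j\asymp j^{-b}$ with $b>1$, and $U$ is not almost surely zero. Fix $\gamma>0$ small enough, depending only on the law of $U$. Let $N\ge P^2$ and
$$\mathfrak r(N)=P^{-1/(b+1)}N^{-b/(b+1)}.$$
With constants independent of $N$ and $P$, the worst-case expected excess risk over $\mathcal F$ is:

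- **(a)** at least $c\,\mathfrak r(N)$ for every estimator;
- **(b)** at most $C\,\mathfrak r(N)\log N+CP^2\log^2N/N$ for the worst near-stationary point;
- **(c)** at least $c\,\mathfrak r(N/P)$ for every linear predictor, clipped or not.

Once $N\ge P(P^2\log N)^{b+1}$, the first term of (b) dominates. Every stationary point is then minimax optimal up to one logarithm. The proof is in Appendix E. As an example, the hypotheses hold for ReLU features of non-overlapping patches uniform on the sphere in $\mathbb R^d$, with $b=(d+2)/(d-1)$ (Bach, 2017).

## 4 What the Results Depend On

**The objective.** Even the exact risk can have harmful local minima on a cone. Fix $N\ge4$ inputs, with $N$ even, and consider kernel matrices $tK$ for $t\ge0$. Let $K\mathbf 1=0$, and let $f^*$ be an eigenvector with entries $\pm N^{-1/2}$ and small eigenvalue $\eta$. Let all other eigenvalues be $1$, and let the noise be $\pm\frac12$. The expected total squared error on these inputs is
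$$\frac14\left(\frac{N^2}{(N+1)^2}+\frac{(N-2)t^2}{(1+t)^2}+\frac{4+\eta^2t^2}{(1+\eta t)^2}\right).$$
The last fraction has a strict minimum at $\eta t=4$. For small $\eta$ there is therefore a local minimum with value of order $N$. On the same problem, Lemma 3 with $g=g_0=0$ shows that all stationary points of $L$ have error $O(\log N)$ with high probability.

**The last layer.** Theorem 1 is unlikely to extend to hidden layers, for any efficient method.

**Proposition 2.** Consider one hidden ReLU layer whose filter covers an image of $n+1$ pixels. Suppose a polynomial-time algorithm met the bound of Theorem 1, up to a factor polynomial in $n$, for all first-layer covariances with $\|\psi\|\le1$ simultaneously. Then $n$-bit parities with constant label noise could be learned in polynomial time under the uniform distribution.

*Proof.* Take $x\in\{\pm1\}^n$ and one further pixel equal to $1$. Let $s$ be the indicator vector of the parity's support, and set $t=s^\top x/n$. A first-layer covariance of rank at most two gives the activation $(\xi_1t+\xi_2)_+$ with $\xi\sim\mathcal N(0,I_2)$, whose second moment is at most $1$.

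The parity equals $q(t)=\cos(\pi(\|s\|_1-nt)/2)$. Multiply $q$ by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and vanishes near $-2$, and call the product $\tilde q$. On $[-1,1]$,
$$q(t)=\int_{-2}^1\tilde q''(z)(t-z)_+\,dz,\qquad|\tilde q''|\le Cn^2.$$
Substitute $z=-\xi_2/\xi_1$ and average over $\xi_1\in[1,2]$. The Gaussian density is bounded below on this region, so $q(t)=\mathbb E[u(\xi)(\xi_1t+\xi_2)_+]$ with $|u|\le Cn^2$. The parity therefore has norm at most $Cn^2$. Since $f^*$ is a constant multiple of it, polynomially many samples would make the risk small. ∎

**Remaining restrictions.** We do not learn the noise variance. A single Matérn family with free lengthscale is not a convex cone, so Theorem 1 applies to its mixtures and not to the family itself. We do not claim that the logarithms or the $P^2$ term are optimal, and we report no experiments.

## 5 Related Work

Kernels with adjustable spatial correlation appear in Mairal et al. (2014) and Dutordoir et al. (2020). Garriga-Alonso and van der Wilk (2021) derived them from deep CNN priors. Bietti (2022), Misiakiewicz and Mei (2022) and Cagnetta et al. (2023) bound the risk of convolutional kernels whose architecture is fixed in advance. Theorem 3(c) applies to all such kernels. Statistical-physics arguments suggest that finite Bayesian CNNs acquire a data-dependent spatial covariance of their own (Aiudi et al., 2025; Baglioni et al., 2026).

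The closest statistical result is that of Zhang et al. (2017), who express weight sharing as a nuclear-norm constraint. For Lipschitz losses and a supplied radius, their convex program has excess risk of order $\|W\|_*\sqrt{\mathbb E\|V(X,X)\|_{\rm op}\log(NP)/N}$. That operator norm is of order $P$ when the features have a common non-zero mean. Our leading terms can be free of $P$, reach rates faster than $N^{-1/2}$, and come with lower bounds. Their bound has no $P^2/N$ term, so it can be better for small $N$.

Existing theory for the marginal likelihood treats global maximisers (Rousseau and Szabó, 2017), hyperparameters confined to compact sets (Teckentrup, 2020), or many replicates from a correct linear covariance model (Zwiernik et al., 2017). Wipf and Nagarajan (2008) relate its optima to reweighted $\ell_1$ problems, and Ober et al. (2021) show that it can overfit with many hyperparameters. Loh and Wainwright (2015) control all stationary points of other non-convex estimators, under a restricted strong convexity condition that Theorem 1 does not need.

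Several proof devices are borrowed. Lemma 2 follows the analysis of affine estimators by Bellec (2018), with the Gaussian comparison of Hsu et al. (2012). Counting sign patterns follows Goldberg and Jerrum (1995), and an additive price for learning a kernel appears in Srebro and Ben-David (2006). The ghost sample is due to Vapnik and Chervonenkis. Theorem 3(c) uses the principle that linear estimators see only second moments (Donoho et al., 1990).

## 6 Conclusion

We analysed last-layer weight correlations learned by marginal likelihood, with bounded data and a fixed noise variance. There are three consequences.

1. Local optimisation suffices. On any convex cone, all stationary points obey the same oracle inequality.
2. Under the image and filter assumptions of Section 3, an infinitely wide CNN with learned correlations gains a factor $P$ in sample size, up to logarithms, over every fixed kernel.
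3. The same guarantee for hidden layers would break the presumed hardness of learning parities with noise. Progress there will need further assumptions.

## A Tools

Constants $C,c>0$ may change from line to line, and $|\cdot|$ is the Euclidean norm. We identify functions with their vectors of values at the inputs. We use three published facts.

**(F1) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $M$ real polynomials of degree at most $\delta$ in $n$ variables realise at most $(8e\delta M)^n$ sign vectors in $\{-,0,+\}^M$.

**(F2) Matrix Chernoff** (Tropp, 2015, Ch. 5). Let $M$ be a sum of independent PSD $P\times P$ matrices of norm at most $\ell$. With probability at least $1-1/N$, we have $\|M\|\le2\|\mathbb EM\|+\ell\log(PN)$.

**(F3) Anti-concentration.** If $\|Z\|_4\le C\|Z\|_2$, the Paley–Zygmund inequality gives $\mathbb E\min(1,Z^2)\ge c\min(1,\mathbb EZ^2)$. Polynomials of degree at most two in independent uniform signs satisfy $\|Z\|_4\le3\|Z\|_2$ (O'Donnell, 2014, Ch. 9).

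**Lemma 1.** Fix $n\ge3$ inputs, and let $G_\Sigma=I-(I+\mathbf 1\mathbf 1^\top+K_\Sigma)^{-1}$. The cone $\mathcal C$ splits into at most $n^{Cm}$ parts, within each of which $\|G_\Sigma-G_{\Sigma'}\|_F\le n^{-2}$.

*Proof.* The entries of $G_\Sigma$ lie in $[-1,1]$. Each is a ratio of polynomials of degree at most $n$ in the $m$ coordinates of $\Sigma$, with positive denominator $\det(I+\mathbf 1\mathbf 1^\top+K_\Sigma)$. Split $\mathcal C$ by the signs of $(G_\Sigma)_{ij}-ln^{-3}$, for integers $|l|\le n^3$. Within a part, each entry varies by at most $n^{-3}$. Clearing denominators and applying (F1) gives the count. ∎

Given the inputs, the noise $\varepsilon_i=y_i-f^*(X_i)$ is independent and centred, with $|\varepsilon_i|\le2$. Hoeffding's lemma gives $\mathbb Ee^{t\varepsilon_i}\le e^{t^2/2}$.

**Lemma 2.** For fixed $0\preceq S\preceq I$ and $u\in\mathbb R^N$, let
$$\Xi(S,u)=|\varepsilon|^2-|(I-S)\varepsilon-u|^2-2\operatorname{tr}S+\tfrac12\operatorname{tr}S^2.$$
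Then $\mathbb Ee^{\Xi(S,u)/8}\le1$. Also $\mathbb Ee^{\varepsilon^\top S\varepsilon/4}\le e^{\operatorname{tr}S/2}$.

*Proof.* For $M\succeq0$ and a standard Gaussian vector $\zeta$,
$$e^{\varepsilon^\top M\varepsilon+a^\top\varepsilon}=\mathbb E_\zeta\, e^{(\sqrt2M^{1/2}\zeta+a)^\top\varepsilon}.$$
Such expectations therefore only increase when $\varepsilon$ is replaced by a standard Gaussian. The quadratic part of $\Xi$ is $2S-S^2\succeq0$, so we may take $\varepsilon$ Gaussian and $S$ diagonal.

Consider one coordinate, with eigenvalue $s$, and put $\theta=1-s/2+s^2/4=\frac34+\frac14(1-s)^2$. Gaussian integration gives
$$\mathbb E\exp\frac{\varepsilon^2-((1-s)\varepsilon-u)^2}{8}=\theta^{-1/2}\exp\Big(\frac{(1-s)^2u^2}{32\theta}-\frac{u^2}8\Big)\le\theta^{-1/2}.$$
The trace terms contribute a factor $e^{-x/2}$, where $x=s/2-s^2/8\in[0,s/2]$. Since $e^{-x}\le1-x+x^2/2\le\theta$, the product is at most $1$. The second claim follows from $(1-s/2)^{-1/2}\le e^{s/2}$. ∎

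## B Proof that Every Stationary Point Satisfies the Oracle Inequality

Let $S_\Sigma=I-A^{-1}$, so that the fitted values are $S_\Sigma y=y-\alpha$. Define
$$\mathcal E(\Sigma)=|S_\Sigma y-f^*|^2+\tfrac12\operatorname{tr}S_\Sigma^2 .$$

### B.1 Error at the training inputs

**Lemma 3.** Fix the inputs, a function $g$ and a constant $g_0$, and let $h=g_0\mathbf 1+g$. With probability at least $1-1/N$, every near-stationary $\hat\Sigma$ satisfies
$$\mathcal E(\hat\Sigma)\le|h-f^*|^2+\tfrac12g_0^2+2|\alpha^\top g|+Cm\log N.$$

*Proof.* We always have $\mathcal E\le5N$. We may therefore assume $|h-f^*|^2\le5N$, which gives $|h|\le4\sqrt N$.

Write $S=S_{\hat\Sigma}$, $\hat f=Sy$ and $d=\hat f-h$. Since $\hat f-f^*=\varepsilon-\alpha$,
$$|\hat f-f^*|^2-|h-f^*|^2=2\varepsilon^\top d-|d|^2+2\alpha^\top h-2\alpha^\top\hat f.$$
Also $d=S\varepsilon+(Sf^*-h)$. Hence
$$\mathcal E(\hat\Sigma)=|h-f^*|^2+\Xi(S,Sf^*-h)+2\alpha^\top h+2(\operatorname{tr}S-\alpha^\top\hat f).$$
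Now $\hat f=(\mathbf 1\mathbf 1^\top+K_{\hat\Sigma})\alpha$ and $\mathbf 1^\top A^{-1}\mathbf 1\le1$. By (1) and (2),
$$\operatorname{tr}S-\alpha^\top\hat f=\mathbf 1^\top A^{-1}\mathbf 1-(\mathbf 1^\top\alpha)^2+\langle\nabla L(\hat\Sigma),\hat\Sigma\rangle\le2-(\mathbf 1^\top\alpha)^2.$$
Moreover $2g_0\mathbf 1^\top\alpha-2(\mathbf 1^\top\alpha)^2\le g_0^2/2$.

It remains to bound
$$\Xi(S,Sf^*-h)=|\varepsilon|^2-|Sy-h-\varepsilon|^2-2\operatorname{tr}S+\tfrac12\operatorname{tr}S^2$$
uniformly over $\mathcal C$. This expression varies by $O(1)$ within each part from Lemma 1. Apply Lemma 2 and Markov's inequality to one representative of each part. A union bound shows that the supremum is at most $Cm\log N$ with probability at least $1-1/N$. ∎

### B.2 From training inputs to test inputs

**Lemma 4.** With probability at least $1-1/N$, every $\Sigma\in\mathcal C$ satisfies
$$NR(\Sigma)\le C\log N\,\big(\mathcal E(\Sigma)+m\log N\big).$$

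*Proof.* Since $R\le4$, it suffices to show, for each integer $a\in[m\log N,N]$ and a large constant $C_1$, that
$$\Pr\big(\exists\Sigma:\ \mathcal E(\Sigma)\le a,\ NR(\Sigma)>2C_1a\log N\big)\le N^{-2}.$$

Draw $N$ ghost inputs, and let $\Lambda(\Sigma)$ be the sum of $([f_\Sigma]-f^*)^2$ over them. Given the training data, it has mean $NR(\Sigma)$ and variance at most $4NR(\Sigma)$. By Chebyshev's inequality, the probability above is at most twice the probability that some $\Sigma$ has $\mathcal E(\Sigma)\le a$ and $\Lambda(\Sigma)>C_1a\log N$.

Generate the data in this order. Draw $2N$ inputs, and condition on them. Form the training set $T$ by choosing one index uniformly from each pair $\{i,i+N\}$. Then draw the labels on $T$.

On all $2N$ inputs, let $\bar K=\mathbf 1\mathbf 1^\top+K_\Sigma$ and $G=I-(I+\bar K)^{-1}$. Lemma 1 gives at most $e^{Ca}$ parts. Fix a representative $G_\circ$ of each. For a given part, each of the three steps below fails with probability at most $e^{-C_2a}$, where enlarging the other constants makes $C_2$ as large as we wish. Since $a\ge\log N$, a union bound over parts will finish the proof.

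*Step 1: only parts with small $\|G_\circ\|_F$ matter.* We have $((I+\bar K)^{-1})_{TT}\succeq(I+\bar K_{TT})^{-1}$, so $0\preceq G_{TT}\preceq S_\Sigma$. Thus $\mathcal E(\Sigma)\le a$ forces
$$\Phi(T):=\|(G_\circ)_{TT}\|_F^2\le3a.$$

Let $q=\|G_\circ\|_F^2$. Diagonal entries enter $\Phi$ with probability $\frac12$, and entries joining different pairs with probability $\frac14$. The remaining entries satisfy
$$2(G_\circ)_{i,i+N}^2\le(G_\circ)_{ii}^2+(G_\circ)_{i+N,i+N}^2.$$
Therefore $\mathbb E\Phi\ge q/4$.

The squared row norms $\nu_i$ of $G_\circ$ are at most $1$ and sum to $q$. Changing the choice in pair $i$ moves $\Phi$ by at most $2\max(\nu_i,\nu_{i+N})$, and the squares of these bounds sum to at most $4q$. McDiarmid's inequality gives $\Pr(\Phi\le q/8)\le e^{-q/128}$.

So, outside the allowed failure event, a part with $q>C_3a$ contains no $\Sigma$ with $\mathcal E(\Sigma)\le a$. We keep only parts with $q\le C_3a$. This selection depends only on the inputs.

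*Step 2: predictions lie near a low-dimensional family.* Let the columns of $O$ be orthonormal eigenvectors of $G_\circ$ with eigenvalues above $\frac12$. There are $d\le4q$ of them. Put $\Pi=I-OO^\top$. Throughout the part, $\|\Pi G\|\le\frac23$.

Extend $\alpha$ and $\varepsilon$ by zero outside $T$. The values of $f_\Sigma$ at all $2N$ inputs are $u=\bar K\alpha$, and they satisfy $(I-G)u=G\alpha$. Define
$$e=(I-\Pi G)^{-1}\Pi G\alpha.$$
Then $e=\Pi G(e+\alpha)$ lies in the range of $\Pi$, and so $\Pi(I-G)(u-e)=0$. It follows that
$$u-e=(I+\bar K)O\xi\quad\text{for some }\xi\in\mathbb R^d.\tag{3}$$

If $\mathcal E(\Sigma)\le a$, then $|\alpha-\varepsilon|\le\sqrt a$. Hence
$$|e|\le3|G\alpha|\le3\big(|G_\circ\varepsilon|+1+\sqrt a\big).$$
Apply the second claim of Lemma 2 to $(G_\circ^2)_{TT}$. It gives $|G_\circ\varepsilon|^2\le2q+4C_2a$, except with probability $e^{-C_2a}$. So $|e|^2\le Ca$ for all such $\Sigma$ in the part.

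*Step 3: uniform convergence over that family.* The coordinates of the right-hand side of (3) are polynomials of degree at most two in the $m+d$ variables $(\Sigma,\xi)$. Compare them with the multiples of $1/N$ in $[-1,1]$, and apply (F1). This gives a set $\mathcal N\subset[-1,1]^{2N}$ of size at most $e^{Ca\log N}$. It approximates the clipped version of every vector in the family to within $1/N$ in each coordinate, and it depends on neither $T$ nor the labels.

For $z\in\mathcal N$, let $\ell_T$ and $\ell_{T^c}$ be the sums of $(z_i-f^*(X_i))^2\in[0,4]$ over $T$ and its complement. Their difference is a Rademacher sum whose squared coefficients total at most $4(\ell_T+\ell_{T^c})$. By Hoeffding's inequality, with probability at least $1-e^{-t}$,
$$\ell_{T^c}-\ell_T\le\sqrt{8t(\ell_T+\ell_{T^c})},\qquad\text{and hence}\qquad\ell_{T^c}\le3\ell_T+8t.$$
Take $t=Ca\log N$, so that this holds for all $z\in\mathcal N$.

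Finally, let $\mathcal E(\Sigma)\le a$. By Step 2, $[u]$ is within Euclidean distance $C\sqrt a$ of some $z\in\mathcal N$. Then $\ell_T\le Ca$, so $\ell_{T^c}\le Ca\log N$. Thus $\Lambda(\Sigma)\le C_1a\log N$ for $C_1$ large enough. ∎

### B.3 Proof of Theorem 1

Fix $\Sigma,g,g_0$, and let $\alpha$ and $A$ belong to a near-stationary $\hat\Sigma$. We have $A^{-1}\preceq I-\mathbf 1\mathbf 1^\top/(N+1)$. The reproducing property and (2) give
$$|\alpha^\top g|^2\le\|g\|_\Sigma^2\,\alpha^\top K_\Sigma\alpha\le\|g\|_\Sigma^2\Big(\operatorname{tr}K_\Sigma-\frac{\mathbf 1^\top K_\Sigma\mathbf 1}{N+1}+\operatorname{tr}\Sigma\Big).$$
The bracket does not depend on $\hat\Sigma$. Since $|K_\Sigma(x,x')|\le P\operatorname{tr}\Sigma$, its expectation is
$$\frac{N^2v(\Sigma)+N\,\mathbb EK_\Sigma(X,X')}{N+1}+\operatorname{tr}\Sigma\le Nv(\Sigma)+2P\operatorname{tr}\Sigma.$$
Insert this bound into Lemma 3, apply Lemma 4, and take expectations using Jensen's inequality. The two failure events add at most $8/N$. ∎

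## C Proof that Gradient Descent Finds a Near-Stationary Point

For symmetric $\Delta$ we have $\|K_\Delta\|_F\le NP\|\Delta\|_F$. On $\mathcal C$, the second derivative of $L$ along $\Delta$ is at most
$$2\alpha^\top K_\Delta A^{-1}K_\Delta\alpha\le\beta\|\Delta\|_F^2,\qquad\beta=2N^3P^2.$$
Let $\Sigma_t$ be the iterates, with $L_t=L(\Sigma_t)$, $\nabla_t=\nabla L(\Sigma_t)$ and $H_t=\beta(\Sigma_t-\Sigma_{t+1})$. The curvature bound gives
$$\langle\nabla_t,\Sigma_t-\Sigma_{t+1}\rangle\le L_t-L_{t+1}+\|H_t\|_F^2/(2\beta).\tag{4}$$
Projection onto a cone gives $\langle\nabla_t-H_t,\Sigma\rangle\ge0$ for all $\Sigma\in\mathcal C$, with equality at $\Sigma_{t+1}$.

Stop when $\|H_t\|_F\le1$ and $\langle\nabla_t,\Sigma_t\rangle\le1$. Since $\|\Sigma\|_F\le\operatorname{tr}\Sigma$, the iterate $\Sigma_t$ is then near-stationary.

The left side of (4) is at least $\|H_t\|_F^2/\beta$, so $L_t-L_{t+1}\ge\|H_t\|_F^2/(2\beta)$. As $L\ge0$, at most $2\beta L_0$ steps have $\|H_t\|_F>1$.

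Adding $\langle\nabla_t,\Sigma_{t+1}\rangle=\langle H_t,\Sigma_{t+1}\rangle$ to (4) gives
$$\langle\nabla_t,\Sigma_t\rangle\le L_t-L_{t+1}+\tfrac\beta2\big(\|\Sigma_t\|_F^2-\|\Sigma_{t+1}\|_F^2\big).$$
The right side telescopes. The left side is always at least $-y^\top A^{-1}y\ge-N$. Before stopping, it exceeds $1$ whenever $\|H_t\|_F\le1$. The number of steps is therefore at most
$$2\beta(N+1)L_0+L_0+\tfrac\beta2\|\Sigma_0\|_F^2.$$
Finally, $L_0\le N+\operatorname{tr}(A-I)\le2N+NP\operatorname{tr}\Sigma_0$. This proves Proposition 1. ∎

## D Proof of the Fast Rate

Constants here depend only on $k,D,r,\gamma$. We may assume $N\ge P^2\log N$, since otherwise Theorem 2 follows from $R\le4$. Each receptive field meets at most $\omega=(2k-1)^D$ fields, including itself.

For a near-stationary $\hat\Sigma$, put $B_p=\sum_i\alpha_i\psi_p(X_i)$ and $\hat W=\hat\Sigma B$. Then $f_{\hat\Sigma}=\mathbf 1^\top\alpha+f_{\hat W}$. Taking $\Sigma=zz^\top$ in (2) gives
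$$\|B^*z\|^2\le\operatorname{tr}(A^{-1}K_{zz^\top})+|z|^2\qquad(z\in\mathbb R^P).\tag{5}$$

### D.1 Two bounds on the residual

Let $\psi_p^\perp$ be the component of $\psi_p$ orthogonal to $\mathbb E\varphi$ and to the top $J$ covariance eigenvectors. It is centred, and $\mathbb E\|\psi_p^\perp\|^2\le\tau_J$.

Let $M_1$ be the sum over training images of the $P\times P$ Gram matrices of $(\psi_p^\perp(X_i))_p$. Define $M_0$ in the same way from $(\psi_p(X_i)-\mathbb E\varphi)_p$. Disjoint fields are independent, so $\|\mathbb EM_1\|\le\omega N\tau_J$ and $\|\mathbb EM_0\|\le\omega N$. Each summand has norm at most $4P$. By (F2), with probability at least $1-2/N$,
$$\kappa:=1+\|M_1\|\le C(N\tau_J+P\log N)\le CN,\qquad\|M_0\|\le CN.$$
We work on this event.

*A crude bound.* Let $F_i=\sum_pz_p\psi_p(X_i)$. Then
$$\operatorname{tr}(A^{-1}K_{zz^\top})\le\operatorname{tr}\big((I+\mathbf 1\mathbf 1^\top)^{-1}K_{zz^\top}\big)=\min_{\mu\in\mathcal H}\Big(\sum_i\|F_i-\mu\|^2+\|\mu\|^2\Big).$$
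Choosing $\mu=\mathbb EF_i$ bounds this by $z^\top M_0z+P|z|^2$. With (5), we obtain
$$\|B\|_{\rm op}\le C\sqrt N.\tag{6}$$

*A sharper bound in the learned directions.* Let $z\ne0$ lie in the range of $\hat\Sigma$, and set $\theta=z^\top\hat\Sigma^+z$, so that $zz^\top\preceq\theta\hat\Sigma$. The orthogonal decomposition of the features splits $K_{zz^\top}$ into two PSD matrices. One has rank at most $J+1$ and is dominated by $\theta A$. The other has trace $z^\top M_1z$. So (5) gives
$$\|B^*z\|^2\le(J+1)\,z^\top\hat\Sigma^+z+\kappa|z|^2.$$
Now take $z=\hat Wu=\hat\Sigma Bu$ for $u\in\mathcal H$. Then $z^\top\hat\Sigma^+z=\langle u,B^*z\rangle\le\|u\|\,\|B^*z\|$. Solving the resulting quadratic inequality yields
$$\|B^*\hat Wu\|\le(J+1)\|u\|+\sqrt\kappa\,|\hat Wu|.\tag{7}$$

### D.2 Small risk identifies the pooling coefficients

**Lemma 5.** Let $\Delta=\hat W-W$. For $U$ independent of the data, $\mathbb E_U\min(1,|\Delta U|^2)\le CR(\hat\Sigma)$.

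*Proof.* The error $h=f_{\hat\Sigma}-f^*$ is a constant plus $f_\Delta$. Because $|f^*|\le\frac12$, we have $\mathbb E\min(1,h^2)\le4R(\hat\Sigma)$.

Split the positions into at most $(2k)^D$ classes by their residues modulo $2k$, and fix one class $\mathcal P$. No receptive field meets the fields of two different positions in $\mathcal P$.

Take independent images $X,X'$. Attach an independent uniform sign to each cell of $\bigcup_{p\in\mathcal P}(p+\Gamma)$. Let $X^s$ be $X$ with the negatively signed cells replaced by those of $X'$. Then $X^s$ has the law of $X$, and $h(X^s)$ is a polynomial of degree at most two in the signs.

The only field containing all of $p+\Gamma$ is $p+Q$. So the coefficient of the product of the signs in $p+\Gamma$ is $2^{-|\Gamma|}\langle\Delta_p,U_p\rangle$, where the $U_p$, $p\in\mathcal P$, are independent copies of $U$. Applying (F3) conditionally on $X,X'$ gives
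$$\mathbb E\min\Big(1,\sum_{p\in\mathcal P}\chi_p\Big)\le CR(\hat\Sigma),\qquad\chi_p=\min(1,\langle\Delta_p,U_p\rangle^2).$$
By independence, the left side is at least
$$1-\prod_{p\in\mathcal P}(1-\mathbb E\chi_p)\ge\tfrac12\min\Big(1,\sum_{p\in\mathcal P}\mathbb E\chi_p\Big).$$
Sum over the classes, and use $\mathbb E\min(1,|\Delta U|^2)\le\min(1,\sum_p\mathbb E\chi_p)$. ∎

### D.3 Proof of Theorem 2

Write $R=R(\hat\Sigma)$ and $\Psi=B^*W$. This operator on $\mathcal H$ vanishes on $\mathcal G^\perp$, so
$$|\alpha^\top f^*|=|\operatorname{tr}\Psi|\le\sqrt r\,\|\Psi\|_{\rm HS}.$$
Assumption 2 gives $\mathbb E\|\Psi U\|^2\ge\gamma\|\Psi\|_{\rm HS}^2$. We also always have $\|\Psi U\|^2\le16\|\Psi\|^2_{\rm HS}$.

Let $\Omega=\{|\Delta U|\le1\}$. By Lemma 5, $\Pr(\Omega^c)\le CR$. So there is a constant $c_1>0$ such that $R\le c_1$ implies
$$\tfrac\gamma2\|\Psi\|_{\rm HS}^2\le\mathbb E\big[\|\Psi U\|^2\mathbf 1_\Omega\big].$$
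By (6) and (7),
$$\|\Psi U\|\le\|B^*\hat WU\|+\|B\|_{\rm op}|\Delta U|\le4(J+1)+4\rho\sqrt\kappa+C\sqrt N\,|\Delta U|.$$
Using Lemma 5 again, we obtain $\|\Psi\|_{\rm HS}\le C(J+\rho\sqrt\kappa+\sqrt{NR})$ when $R\le c_1$.

When $R>c_1$, (6) gives $\|\Psi\|_{\rm HS}\le C\rho\sqrt N\le C\rho\sqrt{NR}$.

In either case, Lemma 3 with $g=f^*$ and $g_0=0$, followed by Lemma 4, gives
$$NR\le C\log N\Big(J+\rho\sqrt\kappa+(1+\rho)\sqrt{NR}+P^2\log N\Big).$$
This holds for all near-stationary points simultaneously, with probability at least $1-4/N$. Absorbing the $\sqrt{NR}$ term into the left side costs $C(1+\rho^2)\log^2N$. Finally,
$$\rho\sqrt\kappa\le C\rho\sqrt{N\tau_J}+C(\rho^2+P)\log N.$$
The failure event adds at most $16/N$ to the expectation. ∎

## E Proof of the Comparison with Fixed Kernels

**Part (b).** Apply Theorem 2 with $r=1$, $\rho^2\le1/P$, $\tau_J\le CJ^{1-b}$ and $J=\lceil(N/P)^{1/(b+1)}\rceil$.

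**A subfamily for the lower bounds.** Choose $w_0$ with $\|w_0\|=\frac14$ and $\eta^2:=\mathbb E\langle w_0,U\rangle^2\in(0,1]$, and let $\gamma\le\eta^2$. If $\|w-w_0\|\le\eta/8$, then $\|w\|\le\frac12$ and $\mathbb E\langle w,U\rangle^2\ge\eta^2/4$. Such $w$ are therefore admissible in $\mathcal F$.

Fix $J\ge1$. The span of the top $J+1$ covariance eigenvectors contains a $J$-dimensional subspace orthogonal to $\mathbb E\varphi$. Diagonalising the covariance there gives orthogonal vectors $u_1,\dots,u_J$ with $\|u_j\|^2\le1/\lambda_{J+1}$. The functions $e_j=\langle u_j,\varphi\rangle$ are centred and orthonormal in $L^2$, and $\sum_je_j^2\le1/\lambda_{J+1}$ pointwise.

The filters $w_0+\sum_j\theta_ju_j$ are admissible whenever $|\theta_j|\le\delta$, where
$$\delta^2=\frac{\eta^2\lambda_{J+1}}{64J}\asymp J^{-b-1}.$$
Let $F(x)\in\mathbb R^{PJ}$ have entries $F_{pj}(x)=e_j(x_{p+Q})$, and let $M=\mathbb EFF^\top$. Then $\operatorname{tr}M=PJ$. Disjoint fields are independent, so $M\preceq\omega I$ with $\omega=(2k-1)^D$.

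**Part (a).** Let $M_s$ be the covariance of $(\sum_ps_pF_{pj})_j$. Then $M_s\preceq\omega PI$, and $\operatorname{tr}M_s$ averages to $PJ$ over $s$. Fix $s$ with $\operatorname{tr}M_s\ge PJ$.

Projecting a predictor in $L^2$ onto the affine family indexed by $\theta\in\mathbb R^J$ does not increase its error. This produces an estimator $\hat\theta$ with error $(\hat\theta-\theta)^\top M_s(\hat\theta-\theta)/P^2$.

Give the $\theta_j$ independent priors on $[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi\theta_j/2\delta)$, whose Fisher information is $\pi^2/\delta^2$. Since $|f^*|\le\frac12$, one observation has Fisher information at most $\frac43M_s/P^2$.

The inequality of Van Trees (1968) bounds $\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top$ below by the inverse of the sum of the prior information and the expected sample information. The Bayes risk is therefore at least
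$$\frac{J/P}{\pi^2/\delta^2+4\omega N/(3P)}.$$
With $J=\lceil(N/P)^{1/(b+1)}\rceil$, this is at least $cJ/N\ge c\,\mathfrak r(N)$.

**Part (c).** Draw $s\in\{\pm1\}^P$ and $t\in\{\pm1\}^J$ uniformly, and set $\theta=\delta t$. Condition on the training inputs and on the test input $x$.

A linear predictor with label coefficients $\ell\in\mathbb R^N$ has error $Z=H(s,t)+\ell^\top\varepsilon$, where $H$ is a polynomial of degree at most two. The coefficient of $s_pt_j$ in $H$ is $\frac\delta P\big(\sum_i\ell_iF_{pj}(X_i)-F_{pj}(x)\big)$. Given $s$ and $t$, the $\varepsilon_i$ are independent, centred and bounded, with variance at least $\frac34$. Hence
$$\mathbb EZ^2\ge\frac{\delta^2}{P^2}\Big|\sum_i\ell_iF(X_i)-F(x)\Big|^2+\frac34|\ell|^2.$$
Minimising over $\ell$ gives
$$\mathbb EZ^2\ge q(x):=F(x)^\top\Big(\frac{P^2}{\delta^2}I+\frac43\sum_iF(X_i)F(X_i)^\top\Big)^{-1}F(x).$$
Note that $q(x)\le\delta^2|F(x)|^2/P^2\le1$.

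We also have $\|Z\|_4\le3\|H\|_2+C|\ell|\le C\|Z\|_2$. So (F3) gives $\mathbb E\min(1,Z^2)\ge c\,q(x)$. With or without clipping, the squared error is at least $\frac14\min(1,Z^2)$.

Average over the inputs. The matrix inverse is operator convex, so the risk is at least
$$c\operatorname{tr}\Big[M\Big(\frac{P^2}{\delta^2}I+\frac43NM\Big)^{-1}\Big]\ge\frac{c\,PJ}{P^2/\delta^2+4\omega N/3}.$$
Take $J=\lceil(N/P^2)^{1/(b+1)}\rceil$. Since $N\ge P^2$, the denominator is at most $CN$. The risk is therefore at least $cPJ/N\ge c\,\mathfrak r(N/P)$. This proves Theorem 3. ∎
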